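# Required Stock and a Short Proof of the Adjustable Regret Theorem for One-way Trading

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-way trading problem with bounded prices and a known horizon has a closed-form solution under Lan's adjustable regret criterion. The original proof is a backward induction with nested case distinctions. This paper gives a short proof that asks how much stock is needed to meet a given regret target. The answer takes one application of the arithmetic–geometric mean inequality and one summation by parts. Inverting it gives the regret guarantee, and the sign of one derivative gives the optimal policy. The theorem is obtained in full, for every positive value of the parameter and after every history.

**Keywords:** one-way trading; adjustable regret; minimax regret; competitive ratio; threat-based policy

## 1 Introduction

In one-way trading, a divisible good is sold over $T$ periods at prices that arrive one at a time from a known interval $[m,M]$. The adjustable regret criterion of Lan [Lan21] compares the revenue with $\beta$ times the best revenue in hindsight. Theorem 4.1 of [Lan21], the main result of that paper, gives the best regret guarantee and an optimal sale for every $\beta>0$ and every history. It contains the minimax regret solution of [WWLZ16] at $\beta=1$, and it yields the competitive ratio of [EYFKT01]. Earlier analyses of one-way trading fall into three groups according to their method: (i) backward induction, (ii) threat-based trading, and (iii) duality.

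The proof in [Lan21] is in group (i), and most of its work is the maximization over the next price. The price range is split in two, each part is split into two cases, an auxiliary function is maximized, and the results are merged by comparing the formulas for consecutive horizons. The abstracts of the revised versions [Lan23, Lan25] also report closed-form solutions; the comparison made here is with the text of [Lan21].

Group (ii) begins with [EYFKT01], whose trader sells just enough to protect a target ratio against a permanent fall of the price to $m$. That rule, the geometric worst-case prices, and the use of the mean inequality all go back to that work. For an unknown horizon, [LYP+19] determines the competitive ratio from the inventory needed to maintain it, and uses summation by parts for the lower bound. These two papers are the closest in method to the present one.

In group (iii), [FAY20] treats an unknown horizon by linear programming duality, and [WNS+25] recovers the competitive ratio for a known horizon by a primal–dual argument and Gronwall's inequality. There is also a probabilistic relative: the function $n(1-y^{1/n})$ used below appears in the sharp prophet inequality of [HK83].

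This paper shows that the ideas of group (ii) prove the whole of Lan's theorem. The observation that makes this possible is that the regret target and the revenue can be merged into one number, the highest price that the trader has covered. The stock needed to keep all future prices covered can then be computed directly from any history. Neither the backward induction nor the maximization over prices is needed, and the formula does not have to be guessed. No result of the cited papers is assumed.

Section 2 fixes the notation, and Section 3 computes the required stock. Section 4 deduces the theorem and its two corollaries, and Section 5 concludes.

## 2 Formulation

Fix $m<M$, $T\ge1$ and $\beta>0$; the trivial value $\beta=0$ is also excluded in [Lan21]. The trader starts with one unit. In period $t$ a price $p_t\in[m,M]$ is shown, and then an amount $x_t$ is sold. A history $h_t$ lists the prices and sales before period $t$. It determines

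$$q_t=1-\sum_{s<t}x_s,\qquad r_t=\sum_{s<t}p_sx_s,\qquad \hat p_t=\max(m,p_1,\dots,p_{t-1}),$$

which are the stock, the revenue and the highest price so far. Put $R_t=r_t+mq_t$. The feasible sales are $X_t=[0,q_t]$ for $t<T$, and $X_T=\{q_T\}$. The final regret and the best regret guarantees are defined by

$$D_T(h_{T+1};\beta)=\beta\hat p_{T+1}-r_{T+1},\qquad D_{t-1}(h_t;\beta)=\max_{p_t\in[m,M]}\ \min_{x_t\in X_t}D_t(h_{t+1};\beta).\tag{1}$$

The extrema are attained by continuity and compactness. So $D_{t-1}(h_t;\beta)\le c$ says that for every $p_t$ there is an $x_t$, such that for every $p_{t+1}$ there is an $x_{t+1}$, and so on, with final regret at most $c$. In other words, some policy started at $h_t$ *meets the target* $c$ on every price path.

For $n\ge1$, $q\ge0$ and $y\in[m,M]$, define the nonincreasing functions

$$P_n(q)=m+(M-m)\max\Big(0,\,1-\frac{q}{\beta n}\Big)^{n},\qquad Q_n(y)=\beta n\bigg(1-\Big(\frac{y-m}{M-m}\Big)^{1/n}\bigg).$$

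The second is written $P_n^-$ in [Lan21]. The definitions give

$$P_n(q)\le y\iff q\ge Q_n(y),\qquad P_n(Q_n(y))=y,\qquad Q_n(P_n(q))=\min(q,\beta n).\tag{2}$$

## 3 Required Stock

The next lemma says that $Q_n(y)$ is the stock needed to meet the target $\beta y-r_t$ with $n$ periods left. It is stated for prices in $[0,1]$, where $Q_n(y)=\beta n(1-y^{1/n})$.

**Lemma 3.1** (Required Stock)**.** *Let $m=0$ and $M=1$. Let $h_t$ be a history with $n=T-t+1\ge1$ periods left, and let $0<y\le1$. Then*

$$D_{t-1}(h_t;\beta)\le\beta y-r_t\quad\iff\quad y\ge\hat p_t\ \text{ and }\ q_t\ge Q_n(y).$$

*Proof.* Define the *covered price* $w_s=y+(r_s-r_t)/\beta$ for $t\le s\le T+1$, so that

$$w_t=y,\qquad w_{s+1}=w_s+p_sx_s/\beta .$$

The target $\beta y-r_t$ is met exactly when $w_{T+1}\ge\hat p_{T+1}$.

($\Leftarrow$) Sell just enough to cover each new price. That is, sell $x_s=\beta\big(1-w_s/\max(w_s,p_s)\big)\ge0$, which makes $w_{s+1}=\max(w_s,p_s)$. Since $\hat p_t\le y\le 1$, this gives $\hat p_{T+1}\le w_{T+1}\le1$. The $n$ ratios $w_s/w_{s+1}$ have product $y/w_{T+1}\ge y$, so the arithmetic–geometric mean inequality yields

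$$\sum_{s=t}^Tx_s=\beta\sum_{s=t}^T\Big(1-\frac{w_s}{w_{s+1}}\Big)\le\beta n\,(1-y^{1/n})\le q_t .$$

The stock therefore suffices. Selling any remainder in period $T$ cannot lower $w_{T+1}$.

($\Rightarrow$) A policy that meets the target must keep $w_s\ge\hat p_s$ at all times, because zero prices from period $s$ onward would freeze both numbers. At $s=t$ this gives $y\ge\hat p_t$.

Now put $a=y^{1/n}$ and offer the prices $p_s=a^{T-s}$ for $t\le s\le T$. Then $w_t/p_t=a$, $1/p_{s+1}=a/p_s$ and $p_T=1$. Summing by parts and using $w_{s+1}\ge p_s$ gives

$$\frac{q_t}{\beta}=\sum_{s=t}^T\frac{w_{s+1}-w_s}{p_s}=(w_{T+1}-a)+(1-a)\sum_{s=t}^{T-1}\frac{w_{s+1}}{p_s}\ \ge\ n(1-a).$$

This is $q_t\ge Q_n(y)$. □

## 4 Analytic Solution

### 4.1 Guarantee and Policy

The best guarantee is the lowest target that the stock can support. The best sale keeps only the stock needed for the lowest target still available.

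**Theorem 4.1** (Lan [Lan21])**.** *Let $m<M$ and $\beta>0$. For $t=1,\dots,T$ and every history $h_t$,*

$$D_{t-1}(h_t;\beta)=\beta\max\big(\hat p_t,\,P_{T-t+1}(q_t)\big)-R_t.\tag{3}$$

*For every $h_t$ and every price $p_t$, the minimum in (1) is attained by the sale $x_t=q_t-q^*_{t+1}$, where $q^*_{T+1}=0$ and*

$$q^*_{t+1}=\min\big(q_t,\,Q_{T-t}(\hat p_{t+1})\big),\qquad t<T.\tag{4}$$

*These sales therefore form an optimal policy.*

*Proof.* It is enough to treat $m=0$ and $M=1$, where $R_t=r_t$. Indeed, as one unit is sold in total, replacing each price $p$ by $m+(M-m)p$ multiplies both sides of (3) by $M-m$ and adds $(\beta-1)m$ to both. It changes neither (4) nor the minimizers in (1).

*The guarantee.* Let $v=(D_{t-1}(h_t;\beta)+r_t)/\beta$. Then $v\le1$ because prices lie in $[0,1]$, and $v\ge0$ because all remaining prices may be zero. By Lemma 3.1 and (2), for every $y\in(0,1]$,

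$$v\le y\iff\max\big(\hat p_t,P_{T-t+1}(q_t)\big)\le y .$$

Two numbers in $[0,1]$ with the same upper bounds in $(0,1]$ are equal. This proves (3).

*The policy.* The last sale is forced, so let $t<T$ and $n=T-t$. By (3), keeping a stock $z\in[0,q_t]$ gives

$$D_t(h_{t+1};\beta)=\beta y+p_tz-(r_t+p_tq_t),\qquad\text{where } y=\max\big(\hat p_{t+1},P_n(z)\big).$$

Put $y^*=\max(\hat p_{t+1},P_n(q_t))$. Then $p_t\le y^*\le y\le1$, and $z\ge Q_n(y)$ by (2). The continuous function $u\mapsto\beta u+p_tQ_n(u)$ increases on $[p_t,1]$, since its derivative $\beta(1-u^{1/n}p_t/u)$ is positive for $p_t<u\le1$. Hence

$$\beta y+p_tz\ \ge\ \beta y+p_tQ_n(y)\ \ge\ \beta y^*+p_tQ_n(y^*).\tag{5}$$

By (2), equality holds throughout for the feasible choice

$$z=Q_n(y^*)=\min\big(Q_n(\hat p_{t+1}),\,q_t,\,\beta n\big)=q^*_{t+1},$$

where the last step uses $Q_n\le\beta n$. □

When $p_t>m$, equality in (5) forces $y=y^*$ and $z=Q_n(y^*)$, so the optimal sale is also unique.

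### 4.2 Overall Regret and Competitive Ratio

The two corollaries drawn in [Lan21] follow without the general theory of that paper. Write $D(\beta)=D_0(h_1;\beta)$ and $\varphi(u)=\max(0,1-u/T)^T$.

**Corollary 4.2** (Overall Regret)**.** *For $\beta>0$,*

$$D(\beta)=(M-m)\,\beta\varphi(1/\beta)-(1-\beta)m,$$

*and this function is convex in $\beta$.*

*Proof.* Put $q_1=1$ and $\hat p_1=R_1=m$ in (3). The convex function $\varphi$ is the supremum of its tangent lines $b+cu$. Thus $\beta\varphi(1/\beta)$ is the supremum of the affine functions $b\beta+c$, and is convex. □

**Corollary 4.3** (Competitive Ratio)**.** *If $m>0$, then $D$ has a unique positive root $\beta_0$. This root is the largest fraction of the highest price that a policy can earn on every price path.*

*Proof.* The function $D(\beta)/\beta=(M-m)\varphi(1/\beta)+m-m/\beta$ is continuous and strictly increasing. It is negative for small $\beta$ and nonnegative at $\beta=1$. So it has a unique root $\beta_0$, and $D(\beta)\le0$ exactly when $\beta\le\beta_0$. By Section 2, $D(\beta)\le0$ means that some policy always earns at least $\beta\hat p_{T+1}$. □

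## 5 Conclusion

The adjustable regret theorem for one-way trading becomes short when it is read as a statement about stock. The function $Q_n$, which enters [Lan21] as the inverse of an auxiliary function, is the stock needed to keep every price covered for $n$ more periods. The mean inequality shows that this amount is enough, and geometric prices with the threat of a collapse show that no less will do. Both the guarantee and the policy follow from this fact.

The argument uses linear revenue and a fixed price interval. Whether the required stock remains as easy to compute under transaction costs or limits on each sale is left open.
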